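# Sharp thresholds for torsional inertia and friction in ideal chains, with application to mass-matrix penalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Langevin dynamics of a united-atom chain of $N$ atoms is analyzed when an inertia $\nu^2$ and a friction $\zeta$ are attached to each torsion angle, as in implicit mass-matrix penalization (IMMP). The chain has no non-bonded interactions, carries the Fixman corrector, and starts in equilibrium. Its bond lengths and angles are rigid, or else confined and penalized at least as much as the torsions. Provided the thermostat relaxes local velocities faster than the macroscopic time $T$, the chain is shown to follow the unpenalized harmonic string at large scales if and only if $\nu^2+T\zeta=o(NT^2)$. The criterion covers the whole range from the Rouse model to the wave equation.

At fixed positive solvent friction and without added inertia, this is a sharp form of Kuhn's theorem: torsional friction is negligible exactly when $\zeta=o(N^3)$, whereas the Gaussian model of internal friction crosses over at $N^2$. For IMMP with fixed positive friction coefficients the threshold is $\nu\asymp N^{3/2}$. Above these two thresholds, for rigid bonds and angles, the squared end-to-end distance relaxes on the time scale $\zeta/N$. Its limiting autocorrelation is computed and decays like $1/t$.

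## 1. Introduction

This paper determines how much the internal degrees of freedom of a long ideal chain can be slowed down before its large-scale motion changes. The question matters in molecular dynamics, where fast coordinates are constrained or made heavy in order to lengthen the time step.

The IMMP method of Plecháč and Rousset [14] gives selected coordinates an inertia $\nu^2$ and a friction $\zeta=\gamma_z\nu^2$. A corrector of Fixman type [5] keeps the equilibrium law of the positions exact, but the dynamics is modified. In [14, §5] the torsions of alkanes with up to 20 atoms are penalized with $\nu$ proportional to $N$, and the low frequencies of the end-to-end length are seen to survive. The supporting theorem [14, Proposition 7.1] concerns a harmonic chain with linear penalized coordinates, in the limit $\nu/N\to0$.

Polymer physics has an older version of the question. The heuristic principle known as Kuhn's theorem says that internal viscosity does not affect the slow modes of a sufficiently long chain [2, Chapter VI]. Without hydrodynamic interactions, those modes should then follow the Rouse model [15].

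The closest earlier work is of two kinds.

(i) *Gaussian models and simulations.* The Rouse model with internal friction [10, 1] puts a linear dashpot on each spring. Its longest relaxation time is of order $\gamma N^2+\zeta$, where $\gamma$ is the solvent friction. Fluctuating dashpots are simulated in [9], and isolated chains with torsions in [3].

(ii) *Rigorous limits for unconstrained chains.* The random string was obtained from harmonic springs by Funaki [6]. Equilibrium fluctuations of scalar anharmonic chains are treated in [16] for overdamped dynamics. They are treated in [13] in the hyperbolic scaling, with an energy-conserving noise that also acts on positions. These two proofs rest on local equilibration.

We consider the three-dimensional chain itself, with nonlinear constraints and noise on the momenta only. Its macroscopic time $T>0$ is defined by
$$T^2=N^2(1+\gamma T).\tag{1.1}$$
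Thus $T\sim\gamma N^2$ for fixed $\gamma>0$, and $T\asymp N$ for $\gamma=O(1/N)$. For the equilibrium model of Section 2 we obtain the following results.

1. Suppose that $T(\gamma+\zeta)/(1+\nu^2)\to\infty$. The chain stays macroscopically close to a harmonic chain with the same initial state and noise if and only if
$$\nu^2+T\zeta=o(NT^2).\tag{1.2}$$
The potentials enter only through one static constant (Theorem 4.1).
2. Suppose that bonds and angles are rigid, $\gamma>0$ is fixed, $\zeta/N^3\to\infty$ and $N\nu^2=o(\zeta^2)$. The squared end-to-end distance then relaxes in time $\zeta/N$, with a limiting autocorrelation that decays algebraically (Theorem 5.1).

For a Gaussian chain with linear penalization, the mode equations give the condition $\nu^2+T\zeta=o(T^2)$. The alkane therefore tolerates a penalty larger by a factor $N$.

The reason is a lever effect. Rotating a coil of $L$ bonds at unit speed gives $\sum|\dot q_i|^2\approx L^2$. Spreading the required twist over $L$ torsions gives $\sum\dot\phi_j^2\approx1/L$. The two costs balance when $L^3\approx(\nu^2+T\zeta)/(1+T\gamma)$, and (1.2) says that $L=o(N)$. No novelty is claimed for this count as a heuristic.

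A proof cannot rely on equilibration of the torsions. For fixed $\gamma$ and $N^2\ll\zeta\ll N^3$, each torsion moves by $o(1)$ during the time $T$, by Lemma 2.3. We use a static construction instead. We build a vector field that stretches the chain by turning its torsions, and whose divergence under the equilibrium law is almost the linear entropic force.

The standard tools are the hypervirial identity [8], forward–backward martingale estimates [11, Chapter 2], Gordin's martingale approximation [7], and inversion of a Gram matrix as in Malliavin calculus [12].

The model is defined in Section 2 and the vector field is built in Section 3. The two results are proved in Sections 4 and 5. Appendix A contains a non-degeneracy estimate. We do not treat time discretization, identify the limit exactly at the threshold, or prove convergence without a thermostat or without the Fixman corrector.

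## 2. Langevin dynamics of the $N$-alkane model

### 2.1. Description of the model

Atomic masses and the temperature equal one. The atoms are $q_1,\dots,q_N\in\mathbb R^3$, with bonds $b_j=q_{j+1}-q_j=l_ju_j$ and $|u_j|=1$. The angles $\theta_j$, $1\le j\le N-2$, and torsions $\phi_j$, $2\le j\le N-2$, are defined through frames $O_j\in SO(3)$:
$$u_j=O_je_3,\qquad O_{j+1}=O_jR_j,\qquad R_j=R^{(3)}(\phi_j)R^{(1)}(\theta_j),\qquad \phi_1:=0.$$
Here $R^{(a)}$ is the rotation about the $a$-th axis. We use $(q_1,O_1,l,\theta,\phi)$ as coordinates.

Changing an internal coordinate of index $j$ moves the later part of the chain rigidly. In particular $\partial_j=\partial/\partial\phi_j$ satisfies $\partial_jq_i=u_j\times(q_i-q_j)$ for $i>j$.

The potential is $V=\sum V_{\rm bond}(l_j)+\sum V_{\rm angle}(\theta_j)+\sum V_{\rm tor}(\phi_j)$. The following is assumed throughout.

**(V)** The function $V_{\rm tor}$ is smooth, periodic and independent of $N$. The lengths are either rigidly fixed at a common positive value, or confined to a fixed open interval with compact closure in $(0,\infty)$. In the second case $V_{\rm bond}$ is smooth and tends to $+\infty$ at both ends. The same alternative holds for the angles in $(0,\pi)$. The confining potentials may depend on $N$, and become arbitrarily stiff, provided the equilibrium laws of $l_j$ and $\theta_j$ converge weakly.

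The equilibrium law is $e^{-V}dq$, conditioned on the rigid coordinates and normalized modulo translations. The Jacobian of our coordinates is $\prod l_j^2\prod\sin\theta_j$. Hence $O_1$ and all internal coordinates are independent, $O_1$ is Haar distributed, and coordinates of the same type are identically distributed.

Let $\xi_\alpha$ denote the non-rigid internal coordinates. On velocities compatible with the constraints, set
$$g_0=\sum_i|v_i|^2,\qquad g_1=\sum_\alpha\dot\xi_\alpha^2 .$$
Each $\xi_\alpha$ depends on at most four consecutive atoms and has bounded gradient, so $g_1\le Cg_0$.

**Definition 2.1 (Penalized chain).** The mass and friction tensors are
$$M=g_0+\sum_\alpha\nu_\alpha^2\dot\xi_\alpha^2,\qquad \Gamma=\gamma g_0+\sum_\alpha\zeta_\alpha\dot\xi_\alpha^2 .$$
For torsions $(\nu_\alpha,\zeta_\alpha)=(\nu,\zeta)$. For the other coordinates $\nu_\alpha\ge\nu$ and $\zeta_\alpha\ge\zeta$. All parameters are non-negative and may depend on $N$.

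In a chart $x$ where the equilibrium law has density $\rho$, put $H=\frac12p^TM^{-1}p-\log\rho+\frac12\log\det M$. The dynamics is $\dot x=v=M^{-1}p$ and
$$dp=-(\nabla_xH+\Gamma v)\,dt+\sqrt{2\gamma}\sum_i(D_xq_i)^TdW_i+\sum_\alpha\sqrt{2\zeta_\alpha}\,\nabla_x\xi_\alpha\,dW'_\alpha ,$$
with independent standard Brownian motions. Initially the positions are in equilibrium, the centre of mass is $0$, and $v$ is conditionally centred Gaussian with covariance $M^{-1}$.

For $\zeta_\alpha=\gamma_z\nu_\alpha^2$ this is the IMMP process of [14, §3], including its corrector. The Hamiltonian is a Lyapunov function, so there is no explosion. Modulo translations the process is stationary, and time reversal changes the sign of the Hamiltonian part of its generator [14, Appendix B].

### 2.2. A virial identity

A *torsional field* $Y$ is specified by a constant $Y_1\in\mathbb R^3$ and functions $y_j(O_1,l,\theta,\phi)$, smooth up to the boundary. It moves $q_1$ at speed $Y_1$ and $\phi_j$ at speed $y_j$, and fixes the other coordinates. Its atomic velocities and its divergence are
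$$Y_i=Y_1+\sum_{j<i}y_j\,u_j\times(q_i-q_j),\qquad \delta Y=\sum_j\big(V_{\rm tor}'(\phi_j)y_j-\partial_jy_j\big).$$
Set
$$P=\sum_iY_i\cdot v_i+\nu^2\sum_jy_j\dot\phi_j,\qquad \mathcal B(v,v')=\sum_iv_i\cdot dY_i(v')+\nu^2\sum_jd\phi_j(v)\,dy_j(v'),$$
and $Q=\mathcal B(v,v)-\mathbb E[\mathcal B(v,v)\mid q]$.

**Lemma 2.2 (Virial identity).** For every torsional field,
$$dP=\Big(Q-\delta Y-\gamma\sum_iY_i\cdot v_i-\zeta\sum_jy_j\dot\phi_j\Big)dt+\sqrt{2\gamma}\sum_iY_i\cdot dW_i+\sqrt{2\zeta}\sum_jy_j\,dW_j'.$$

*Proof.* We have $P=p\cdot Y$ and $\mathcal B(v,v)=\frac12(\mathcal L_YM)(v,v)$, where $\mathcal L_Y$ is the Lie derivative. Along the Hamiltonian flow,
$$\dot P=\mathcal B(v,v)+Y\log\rho-\tfrac12Y\log\det M.$$
The conditional mean of $\mathcal B(v,v)$ is $\frac12Y\log\det M+\operatorname{div}_xY$, and $\operatorname{div}_xY+Y\log\rho=-\delta Y$. The remaining terms are the thermostat forces paired with $Y$. There is no Itô correction, because positions have finite variation and $P$ is linear in $p$. ∎

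For a positive quadratic form $h$ and a one-form $\alpha$, write $|\alpha|_h^2=\sup_v\alpha(v)^2/h(v)$. For vector-valued forms we sum over components.

**Lemma 2.3 (Variance of time integrals).** Let $\tau>0$, $h=M+\tau\Gamma$ and $0\le t\le t_0\tau$. For smooth translation-invariant $\alpha$,
$$\mathbb E\Big(\int_0^t\alpha(v)\Big)^2\le C\tau^2\,\mathbb E|\alpha|_h^2,\qquad \mathbb E\Big(\int_0^tQ\Big)^2\le C\tau^2\,\mathbb E\Big[\sum_i|dY_i|_h^2+\nu^2\sum_j|dy_j|_h^2\Big],$$
where $C$ depends only on $t_0$.

*Proof.* At fixed $q$, choose an $M$-orthonormal basis $\mathbf e_a$ diagonalizing $\Gamma$, with eigenvalues $\lambda_a$, and write $v=\sum v^a\mathbf e_a$. The thermostat generator is $\mathcal S=\sum\lambda_a(\partial_{v^a}^2-v^a\partial_{v^a})$.

Let $G$ be either integrand and put $\psi=(1-\tau\mathcal S)^{-1}G$. This is a polynomial in $v$ with smooth coefficients. Add Itô's formulas for $\psi$ along the forward and the reversed process. The boundary terms and the Hamiltonian parts cancel. Thus $-2\int_0^t\mathcal S\psi$ is a sum of two martingale terms, each of variance $2t\,\mathbb E[-\psi\mathcal S\psi]$. Consequently
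$$\mathbb E\Big(\int_0^tG\Big)^2\le2t^2\,\mathbb E\psi^2+4t\tau^2\,\mathbb E[-\psi\mathcal S\psi]\le C\tau^2\,\mathbb E[G\psi].$$

The functions $v^a$ and $v^av^b-\delta_{ab}$ are eigenfunctions of $\mathcal S$. For $G=\alpha(v)$ this gives $\mathbb E[G\psi\mid q]=\sum_a\alpha(\mathbf e_a)^2/(1+\tau\lambda_a)=|\alpha|_h^2$. For $G=Q$ it gives
$$\mathbb E[G\psi\mid q]\le2\sum_{a,b}\frac{\mathcal B(\mathbf e_a,\mathbf e_b)^2}{1+\tau\lambda_a+\tau\lambda_b}\le 2\sum_b\frac{|\mathcal B(\cdot,\mathbf e_b)|_M^2}{1+\tau\lambda_b}.$$
By Cauchy–Schwarz, $|\mathcal B(\cdot,v')|_M^2\le\sum|dY_i(v')|^2+\nu^2\sum dy_j(v')^2$. Summing over $b$ proves the second bound. ∎

## 3. Stretching the chain with its torsions

This section concerns only the equilibrium law of the positions.

### 3.1. Orientational averaging

For a translation-invariant function $F$, let
$$\|F\|_{1,p}=\|F\|_p+\max_\partial\|\partial F\|_p.$$
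Here $\partial$ ranges over the derivatives $\partial/\partial\xi_\alpha$ and the three infinitesimal rotations of the whole chain. We write $F=\mathcal O(\epsilon)$ if $\|F\|_{1,p}\le C_p\epsilon$ for every finite $p$. A subscript indicates an additional dependence of the constants. By Hölder's inequality, $\mathcal O(\epsilon)\mathcal O(\epsilon')=\mathcal O(\epsilon\epsilon')$.

A *segment* is an integer interval $J=[j_0,j_1)\subset[2,N-1)$. Its diameter $\operatorname{diam}J$ is that of $\{q_{j_0},\dots,q_{j_1}\}$. A *function of $J$* depends only on $O_{j_0}$ and the internal coordinates indexed by $J$. Let $\mathcal F_j$ be generated by $O_1$ and the internal coordinates of index less than $j$, with $\mathcal F_j$ trivial for $j\le0$. Put $S_j=3u_ju_j^T-I$.

**Lemma 3.1 (Averaging).** Let $Z_j$ be $b_j$, or $V'_{\rm tor}(\phi_j)u_j$, or $O_j\Sigma O_j^T$ with $\Sigma$ deterministic, bounded, symmetric and traceless. The last case includes $S_j$. Let the $c_j$ be deterministic.

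(i) $\sum c_jZ_j=\mathcal O\big((\sum c_j^2)^{1/2}\big)$.

(ii) Suppose that $|J|=m$, $|c_j|\le1$, $U_j=\mathcal O(1)$ and $U_i-U_j=\mathcal O(\sqrt{|i-j|/m})$ on $J$. Then $m^{-1}\sum_Jc_jZ_j\otimes U_j=\mathcal O(m^{-1/4})$.

(iii) There is a bounded deterministic vector $w$ such that $\eta_j=b_j+O_{j+1}w-O_jw$, $2\le j\le N-2$, are martingale differences. The number $\sigma^2=\frac13\mathbb E|\eta_j|^2$ is bounded above and away from zero. Moreover $\|\operatorname{diam}J\|_p\le C_p|J|^{1/2}$. As $|J|\to\infty$, the rescaled partial sums of the $b_j$ converge in law to $\sigma$ times a standard Brownian motion in $\mathbb R^3$.

If the potentials depend on $N$, then $\sigma$ converges with $N$, and limit statements refer to its limit.

*Proof.* (i) Let $SO(3)$ act orthogonally on vectors, or on traceless symmetric matrices. The mean action of $R_j$ is $\mathsf P\mathsf P'$, where $\mathsf P$ is the mean action of $R^{(3)}(\phi)$ and $\mathsf P'$ is that of $R^{(1)}(\theta)$.

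The operator $\mathsf P$ fixes the unit element $\mathsf x$ proportional to $e_3$, respectively to $3e_3e_3^T-I$. On $\mathsf x^\perp$ its norm is at most $\max_{k=1,2}|\mathbb Ee^{ik\phi}|<1$. Also $\langle\mathsf x,\mathsf P'\mathsf x\rangle$ equals $\mathbb E\cos\theta$, respectively $\frac12\mathbb E(3\cos^2\theta-1)$, and so has modulus less than one. Therefore $\|\mathsf P\mathsf P'\mathsf P\|<1$, uniformly by compactness of the set of laws. For some $\varrho<1$ it follows that
$$|\mathbb E[Z_j\mid\mathcal F_i]|\le C\varrho^{\,j-i},\qquad i\le j.\tag{3.1}$$

Since $\mathbb EZ_j=0$,
$$Z_j=\sum_{d\ge0}\big(\mathbb E[Z_j\mid\mathcal F_{j+1-d}]-\mathbb E[Z_j\mid\mathcal F_{j-d}]\big).$$
For fixed $d$, the terms are martingale differences in $j$ bounded by $C\varrho^d$. Burkholder's inequality and summation over $d$ give the $L^p$ bound. A derivative of $\sum c_jZ_j$ is a bounded linear image of a tail of that sum, plus at most one term bounded by $C|c_j|$. It satisfies the same bound.

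(ii) Cut $J$ into runs of length about $\sqrt m$. Freezing $U_j$ on each run costs $\mathcal O(m^{-1/4})$. By (i), each frozen run contributes $\mathcal O(m^{1/4}/m)$, and there are $O(\sqrt m)$ runs.

(iii) Take $w=(I-\mathbb ER_j)^{-1}(\mathbb El_j)e_3$. Then $\eta_j=O_j(l_je_3+R_jw-w)$ is conditionally centred, and
$$\mathbb E[\eta_j\eta_j^T\mid\mathcal F_j]=\sigma^2I+O_j\Sigma O_j^T\tag{3.2}$$
for a deterministic traceless $\Sigma$.

If $\sigma=0$, varying $\phi_j$ shows that $R^{(1)}(\theta_j)w$ is parallel to $e_3$. Then $w=l_je_3+R_jw$ is also parallel to $e_3$. Since $0<\theta_j<\pi$, this forces $w=0$ and $l_j=0$, a contradiction. Compactness gives a uniform lower bound.

The diameter bound follows from Doob's inequality. The invariance principle follows from (3.2), part (i), and the martingale functional central limit theorem [4, Theorem 7.1.4]. It holds along any convergent sequence of laws. ∎

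### 3.2. Stretching one segment

For a segment $J=[j_0,j_1)$ of length $n$, define
$$D_j=n^{-1/2}(q_{j_1}-q_{j+1}),\qquad z_j=(u_j,\;u_j\times D_j)\in\mathbb R^6,\qquad \mathcal G_J=\frac1n\sum_{j\in J}z_jz_j^T .$$
The vector $z_j$ records the rotation and the rescaled displacement of the far end of $J$ produced by $\partial_j$. Let $\lambda_J$ be the smallest eigenvalue of $\mathcal G_J$. Appendix A proves that, for every $p$,
$$\mathbb E\lambda_J^{-p}\le C_p\quad\text{whenever }|J|\ge n_p.\tag{3.3}$$

**Proposition 3.2 (Stretching field).** For each integer $K\ge2$ there is $m_0(K)$ with the following property. Let $|J|=n=Km$ with $m\ge m_0(K)$, and let $e\in\mathbb R^3$. There are functions $y_j$ of $J$, $j\in J$, such that almost surely
$$\sum_{j\in J}y_jz_j=(0,e).\tag{3.4}$$
They satisfy $\|y_j\|_{1,8}\le C_K|e|/n$. Their divergence $\delta_J=\sum_J(V'_{\rm tor}(\phi_j)y_j-\partial_jy_j)$ has zero mean given $\mathcal F_{j_0}$, and
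$$\Big\|\delta_J-\frac{1}{\sigma^2\sqrt n}\,e\cdot\sum_{j\in J}\eta_j\Big\|_2\le\frac{C|e|}{\sqrt K},\tag{3.5}$$
with $C$ independent of $K$. Each $y_j$ is a $\|\cdot\|_{1,8}$-limit of smooth functions of $J$.

*Proof.* The construction is linear in $e$, so assume $|e|=1$. Take $m\ge K$.

*Step 1: an approximate field.* Split $J$ into consecutive pieces $I_1,\dots,I_K$ of length $m$. Let $a$ be the 1-periodic function equal to $\min(1,Kx,K(1-x))$ on $[0,1]$. Set $a_j=a((j-j_0)/m)$ and $a_j'=a_{j+1}-a_j$, so that $|a_j'|\le K/m$. For $j\in I_k$ define
$$F_k=\frac1{\sqrt m}\sum_{i\in I_k}a_ib_i,\qquad \omega_k=\frac{F_k\times e}{2\sigma^2\sqrt K},\qquad \hat y_j=3a_j'\,u_j\cdot\omega_k .$$
This field turns most of $I_k$ with angular velocity close to $\omega_k$. We have $\hat y_j=\mathcal O_K(1/n)$, and
$$\hat y_ju_j=a_j'(I+S_j)\omega_k,\qquad \sum_{I_k}a'_j=0,\qquad \sum_{I_k}a_j'D_j=K^{-1/2}F_k.$$

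Lemma 3.1(ii) controls the terms containing $S_j$. Since $(F\times e)\times F=|F|^2e-(F\cdot e)F$, we obtain
$$\sum_J\hat y_jz_j=\Big(0,\ \frac{(\operatorname{tr}\Theta)e-\Theta e}{2\sigma^2}\Big)+\mathcal O_K(m^{-1/4}),\qquad \Theta=\frac1K\sum_kF_kF_k^T.$$

We claim that $\Theta-\sigma^2I=\mathcal O(K^{-1/2})$. In $L^p$, the vector $F_k$ is within $C_pK^{-1/2}$ of $F_k^0=m^{-1/2}\sum_{I_k}\eta_j$. By (3.1) and (3.2), the conditional covariance of $F_k^0$ given the past is $\sigma^2I+O(1/m)$. Burkholder's inequality therefore bounds every tail
$$\frac1K\sum_{k'\ge k}(F_{k'}F_{k'}^T-\sigma^2I)$$
by $C_pK^{-1/2}$ in $L^p$. A derivative of $\Theta$ is the commutator of such a tail with a bounded antisymmetric matrix, plus the contribution of at most one piece, of size $C_p/K$. This proves the claim. Hence the defect satisfies
$$\varepsilon:=(0,e)-\sum_J\hat y_jz_j=\mathcal O(K^{-1/2})+\mathcal O_K(m^{-1/4}).\tag{3.6}$$

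*Step 2: its divergence.* Lemma 3.1(i) gives $\sum V'_{\rm tor}(\phi_j)\hat y_j=\mathcal O_K(m^{-1/2})$. For $j\in I_k$, put $U_j=m^{-1/2}\sum_{i\in I_k,\,i>j}a_ib_i$. Then $\partial_ju_j=0$ and $\partial_jF_k=u_j\times U_j$, so
$$\partial_j\hat y_j=\frac{a_j'}{2\sigma^2\sqrt K}\;e\cdot(S_j-2I)U_j .$$
Now $\sum_{I_k}a_j'U_j=m^{-1/2}\sum_{I_k}a_i^2b_i$. Applying Lemma 3.1(ii) again, the divergence of $\hat y$ equals
$$\frac1{\sigma^2\sqrt n}\,e\cdot\sum_Ja_i^2b_i+\mathcal O_K(m^{-1/4}).$$
Only a fraction $C/K$ of the $a_i$ differ from one. Replacing $a_i^2b_i$ by $\eta_i$ thus costs $CK^{-1/2}$ in $L^2$.

*Step 3: exact closure.* Put
$$y_j=\hat y_j+n^{-1}z_j\cdot\mathcal G_J^{-1}\varepsilon .$$
Then (3.4) holds. We have $z_j,\mathcal G_J=\mathcal O(1)$ and $\partial\mathcal G_J^{-1}=-\mathcal G_J^{-1}(\partial\mathcal G_J)\mathcal G_J^{-1}$. By (3.3) and (3.6), for $m$ large enough,
$$\|y_j-\hat y_j\|_{1,8}\le CK^{-1/2}/n.$$
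Summing over $j$, the correction changes the divergence by at most $CK^{-1/2}$ in $L^2$. This proves (3.5).

Finally, replace $\mathcal G_J$ by $\mathcal G_J+\iota I$. The resulting functions are smooth, and converge to $y_j$ in $\|\cdot\|_{1,8}$ as $\iota\downarrow0$, by dominated convergence. Integration by parts in each $\phi_j$ shows that their divergence is conditionally centred. The same therefore holds for $\delta_J$. ∎

### 3.3. Estimates in the penalized metric

For $1\le L\le N$, set $h_L=g_0+L^3g_1$. The next lemma makes precise the idea that pieces of $L$ bonds move almost rigidly in this metric.

**Lemma 3.3 (Mobility bounds).** For $N$ large:

(i) if $F$ is a function of a segment of length $n$, then $\mathbb E|dF|_{h_L}^2\le C(L^{-2}+nL^{-3})\|F\|_{1,4}^2$;

(ii) $\mathbb E\sum_i|dq_i|_{h_L}^2\le CN/L$.

*Proof.* (i) Let $\Omega$ be the angular velocity of the first frame $O_{j_0}$ of the segment. Then $dF(v)$ is the sum of $\Omega$ paired with the rotational derivatives of $F$, and at most $3n$ terms $\dot\xi_\alpha\partial_{\xi_\alpha}F$. The latter contribute $CnL^{-3}\|F\|_{1,2}^2$.

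To bound $\Omega$, choose a segment $J'\ni j_0$ of length $r\asymp L$, long enough for (3.3) with $p=4$. On $J'$ write $v_i=\psi(q_i)+v_i'$, where $\psi$ is the rigid velocity field of $(q_{j_0},O_{j_0})$. The remainder comes from the internal coordinates of $J'$, so
$$|v_i'|^2\le Cr(1+\operatorname{diam}J')^2g_1(v).$$
Identity (A.1) below gives $\sum_{J'}|\psi(q_i)|^2\ge r^2\lambda_{J'}|\Omega|^2$. Therefore
$$|\Omega|^2\le C\lambda_{J'}^{-1}\big(1+(\operatorname{diam}J')^2/L\big)\,L^{-2}h_L(v).$$
The random prefactor is bounded in $L^2$, and Cauchy–Schwarz proves (i).

(ii) Divide the atoms into $O(N/L)$ consecutive groups of at most $\lceil L\rceil$ atoms. Let $\Pi$ be the orthogonal projection of $\mathbb R^{3N}$ onto the velocities that are rigid on each group. Its rank is $O(N/L)$.

Every admissible velocity is such a piecewise rigid velocity plus $\sum_\alpha\dot\xi_\alpha E_\alpha$. Here $E_\alpha\in\mathbb R^{3N}$ is the effect of $\xi_\alpha$ on its own group, and $\mathbb E|E_\alpha|^2\le CL^2$. For an $h_L$-orthonormal basis $\mathbf e_a$, the inequalities $h_L\ge g_0$ and $h_L\ge L^3g_1$ give
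$$\sum_i|dq_i|^2_{h_L}=\sum_a|\Pi\mathbf e_a|^2+\sum_a|(1-\Pi)\mathbf e_a|^2\le\operatorname{rank}\Pi+L^{-3}\sum_\alpha|E_\alpha|^2 .$$
Taking expectations proves (ii). ∎

**Proposition 3.4 (Macroscopic displacements).** Let $f\in C^2([0,1],\mathbb R^3)$ and $f_i=f((i-\frac12)/N)$. Let $n=Km\le N/2$ with $m\ge m_0(K)$, and let $1\le L\le N$. There is a torsional field such that, with $\epsilon=L^{-2}+nL^{-3}$,
$$\mathbb E\sum_i|Y_i-f_i|^2\le C_K\frac{n^2}N,\qquad \mathbb E\sum_jy_j^2\le\frac{C_K}{Nn},$$
$$\mathbb E\sum_i|dY_i|_{h_L}^2\le C_K\frac{n^2\epsilon}N,\qquad \mathbb E\sum_j|dy_j|_{h_L}^2\le\frac{C_K\epsilon}{Nn},$$
$$\mathbb E\Big(\delta Y-\sigma^{-2}\sum_j(f_{j+1}-f_j)\cdot b_j\Big)^2\le\frac CN\Big(\frac1K+\frac nN\Big).$$
The constants may depend on $f$.

*Proof.* Cut $[2,N-1)$ into consecutive segments of length $n$, leaving fewer than $n$ indices at the end. On $J=[j_0,j_1)$, apply Proposition 3.2 with
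$$e_J=n^{-1/2}(f_{j_1}-f_{j_0}),\qquad |e_J|\le C\sqrt n/N.$$
Set $Y_1=f_2$, and $y_j=0$ on the remaining indices.

By (3.4), each segment translates all later atoms by exactly $f_{j_1}-f_{j_0}$. For $j_0\le i\le j_1$ it follows that
$$Y_i-f_{j_0}=\sum_{j_0\le j<i}y_ju_j\times(q_i-q_j).$$
This is a function of $J$ alone, with $\|\cdot\|_{1,4}$-norm at most $C_Kn/N$. After the last segment $Y_i$ is constant. Also $\|y_j\|_{1,4}\le C_K/(N\sqrt n)$. These bounds and Lemma 3.3(i) give the first four estimates.

The errors in (3.5) are martingale differences as $J$ varies. Their sum therefore has variance at most $CK^{-1}\sum|e_J|^2\le C/(KN)$. Replacing the coefficient $n^{-1/2}e_J$ of $\eta_j$ by $f_{j+1}-f_j$, and restoring the last indices, costs $Cn/N^2$ in mean square. Replacing $\eta_j$ by $b_j$, including the two end bonds, costs $C/N^2$ by summation by parts. This proves the last estimate.

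At fixed $N$, all five quantities are continuous in the $y_j$ for the norm $\|\cdot\|_{1,8}$. We may thus pass to smooth approximations, at the price of doubling the constants. ∎

## 4. The threshold for macroscopic consistency

With $T$ given by (1.1), put
$$A=1+\gamma T=T^2/N^2,\qquad B=\nu^2+T\zeta,\qquad \mu_N=1/A.$$
Let $\Delta$ be the discrete Laplacian with free ends. The reference harmonic chain has no penalty and no constraints:
$$d\bar q_i=\bar v_i\,dt,\qquad d\bar v_i=(\sigma^{-2}\Delta\bar q_i-\gamma\bar v_i)\,dt+\sqrt{2\gamma}\,dW_i .$$
It has the same initial positions, initial velocities and Brownian motions $W_i$ as the alkane.

Define the Rouse modes by
$$X_k(t)=N^{-3/2}\sum_ic_k(i)\,q_i(Tt),\qquad c_0=1,\quad c_k(i)=\sqrt2\cos\frac{k\pi(i-\frac12)}N\quad(1\le k<N).$$
For $\mu\in[0,1]$, let $\mathcal C_k$ solve
$$\mu\mathcal C_k''+(1-\mu)\mathcal C_k'+(\pi k/\sigma)^2\mathcal C_k=0,\qquad \mathcal C_k(0)=1,\quad\mu\mathcal C_k'(0)=0.$$
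The value $\mu=0$ gives the Rouse model, and $\mu=1$ gives the wave equation.

**Theorem 4.1 (Sharp criterion).** Consider the chain of Definition 2.1 under (V). Suppose that $\mu_N\to\mu$ and
$$\frac{T(\gamma+\zeta)}{1+\nu^2}\longrightarrow\infty.\tag{4.1}$$
The following are equivalent.

(a) $\nu^2+T\zeta=o(NT^2)$.

(b) For every $t_0>0$,
$$\sup_{t\le t_0}\ \frac1{N^2}\sum_i\mathbb E|q_i(Tt)-\bar q_i(Tt)|^2\longrightarrow0.$$

(c) For every $k\ge1$ and $t\ge0$,
$$\mathbb E[X_k(t)\cdot X_k(0)]\longrightarrow\frac{3\sigma^2}{\pi^2k^2}\,\mathcal C_k(t).$$

*Proof.* **(a) ⇒ (b).** *Step 1: the weak equation.* For $f$ as in Proposition 3.4, define
$$\mathcal R(t)=\Big[\sum_if_i\cdot(v_i+\gamma q_i-\sqrt{2\gamma}\,W_i)\Big]_0^{Tt}+\sigma^{-2}\int_0^{Tt}\sum_j(f_{j+1}-f_j)\cdot b_j\,ds .$$
For the harmonic chain this expression vanishes. We claim that
$$\sup_{t\le t_0}\mathbb E\mathcal R(t)^2=o(AN).\tag{4.2}$$

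Set $L^3=1+B/A$ and $\chi=(1+\nu^2)/(A+B)$. Condition (a) says that $L=o(N)$, and (4.1) says that $\chi\to0$. Since $g_1\le Cg_0$,
$$h:=M+T\Gamma\ge Ag_0+Bg_1\ge cA\,h_L .$$

Apply Lemma 2.2 to the field of Proposition 3.4. Then $\mathcal R$ is a sum of five errors:

- The boundary term $P-\sum f_i\cdot v_i$ has mean square at most $\mathbb E[\sum|Y_i-f_i|^2+\nu^2\sum y_j^2]$.
- The error in the noise has mean square at most $CT\,\mathbb E[\gamma\sum|Y_i-f_i|^2+\zeta\sum y_j^2]$.
- The error in the friction has the same bound, by Lemma 2.3 and $h\ge T\Gamma$.
- The error in $\int\delta Y$ has mean square at most $(Tt_0)^2$ times the last estimate of Proposition 3.4, by stationarity.
- The term $\int Q$ is bounded by Lemma 2.3 and $h\ge cAh_L$.

Inserting Proposition 3.4 and using $T^2=AN^2$, we obtain
$$\frac{\mathbb E\mathcal R(t)^2}{AN}\le\frac CK+C_K\Big[\frac nN+\frac{L^3}{N^2n}+\frac{n^2L+n^3}{AL^3}+\chi\Big(1+\frac Ln\Big)\Big].\tag{4.3}$$

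Fix $K$. It suffices to consider subsequences along which $L$ diverges or stays bounded.

- If $L\to\infty$, take $n\to\infty$ with $n/L\to0$ so slowly that $(L^2/N^2+\chi)L/n\to0$.
- If $L$ is bounded, then $\chi\to0$ forces $A\to\infty$. Take $n\to\infty$ with $n^3=o(A)$ and $n=o(N)$.

In both cases $n$ can be chosen a multiple of $K$, and the bracket in (4.3) tends to zero. Letting $K\to\infty$ proves (4.2).

*Step 2: a fixed mode.* Put $\kappa_k=4\sigma^{-2}N^2\sin^2(k\pi/2N)$. Since $\gamma N^2/T=1-\mu_N$, the harmonic modes satisfy
$$\mu_N\,d\dot{\bar X}_k+(1-\mu_N)\,d\bar X_k+\kappa_k\bar X_k\,dt=\sqrt{2(1-\mu_N)}\,dW^{(k)},\tag{4.4}$$
with independent standard Brownian motions $W^{(k)}$.

Apply (4.2) with $f_i$ equal to $c_k(i)$ times each basis vector, and divide $\mathcal R$ by $\sqrt{AN}$. The difference $D=X_k-\bar X_k$ satisfies $D(0)=0$ and
$$\mu_N\dot D+(1-\mu_N)D=r_N(t)-\kappa_k\int_0^tD,\qquad \sup_{t\le t_0}\|r_N(t)\|_2\to0 .$$
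The kernel $\mu_N^{-1}e^{-(1-\mu_N)t/\mu_N}$ has integral at most $2\max(1,t_0)$ on $[0,t_0]$. Gronwall's lemma gives $\sup_{t\le t_0}\|D(t)\|_2\to0$.

*Step 3: high modes.* For $k\ge1$, summation by parts gives
$$X_k=-\frac1{\sigma\sqrt{\kappa_k}}\sum_j\sqrt{\frac2N}\,\sin\Big(\frac{k\pi j}N\Big)\,b_j .\tag{4.5}$$
Thus $\mathbb E|X_k(t)|^2\le C/k^2$, by Lemma 3.1 and stationarity.

Since $M\ge g_0$, we have $\mu_N\mathbb E|\dot X_k(0)|^2\le3$. The homogeneous part of (4.4) does not increase $\kappa_k|\bar X_k|^2+\mu_N|\dot{\bar X}_k|^2$. The noise part of $\bar X_k$ has mean square at most $3/\kappa_k$. Hence $\mathbb E|\bar X_k(t)|^2\le C/k^2$ as well. Parseval's identity and Step 2 prove (b).

**(b) ⇒ (c).** The initial velocities are conditionally centred. Therefore $\mathbb E[\bar X_k(t)\mid q(0)]=\mathcal C_k^N(t)X_k(0)$, where $\mathcal C_k^N$ solves the homogeneous version of (4.4) with data $(1,0)$. The explicit solution shows that $\mathcal C_k^N(t)\to\mathcal C_k(t)$. Replacing $b_j$ by $\eta_j$ in (4.5) gives $\mathbb E|X_k(0)|^2\to3\sigma^2/(\pi k)^2$.

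**(c) ⇒ (a).** Suppose that $B\ge cAN^3$ along a subsequence. Fix $0<t\le1$ and put
$$\vartheta=\mu_N+t(1-\mu_N)\in[t,1],\qquad L=N(t/\vartheta)^{1/3}.$$
Then $M+tT\Gamma\ge A\vartheta g_0+tBg_1\ge c'A\vartheta\,h_L$. Lemma 2.3 with $\tau=tT$ and Lemma 3.3(ii) give, for large $N$,
$$\frac1{N^2}\sum_i\mathbb E|q_i(Tt)-q_i(0)|^2\le\frac{Ct^2T^2}{N^2A\vartheta}\cdot\frac NL=Ct^{5/3}\vartheta^{-2/3}.$$
By (c), stationarity and Fatou's lemma,
$$\sum_{k\ge1}\frac{1-\mathcal C_k(t)}{k^2}\le Ct^{5/3}\big(\mu+t(1-\mu)\big)^{-2/3}.\tag{4.6}$$

Write $\kappa=(\pi k/\sigma)^2$. If $\mu=0$, then $\mathcal C_k(t)=e^{-\kappa t}$. For small $t$ the left side of (4.6) is at least $c\sqrt t$, while the right side is $Ct$.

If $\mu>0$, energy decay gives $|\mathcal C_k|\le1$, and
$$-\mathcal C_k'(t)=\frac\kappa\mu\int_0^te^{-(1-\mu)(t-s)/\mu}\,\mathcal C_k(s)\,ds .$$
Suppose that $t\le\mu/2$ and $\kappa t^2\le\mu$. This formula first gives $\mathcal C_k\ge\frac12$ on $[0,t]$, and then $1-\mathcal C_k(t)\ge\kappa t^2/(8\mu)$. The number of such modes is of order $1/t$. So the left side of (4.6) is at least $ct$, while the right side is at most $Ct^{5/3}$.

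In both cases (4.6) fails for small $t$. ∎

**Corollary 4.2 (Limit in law).** Under the hypotheses of Theorem 4.1 and condition (a), the modes $(X_k)_{k\ge1}$ converge in finite-dimensional distributions to those of the string
$$\mu\,\partial_t^2X+(1-\mu)\,\partial_tX=\sigma^{-2}\partial_x^2X+\sqrt{2(1-\mu)}\,\dot W$$
on $[0,1]$, with free ends and Gibbs initial data. For $\ell=|q_N-q_1|$,
$$\operatorname{Corr}\big(\ell^2(Tt),\ell^2(0)\big)\longrightarrow\Big(\sum_{k\text{ odd}}\frac8{\pi^2k^2}\,\mathcal C_k(t)\Big)^2 .$$

*Proof.* By (b) and (4.4), it suffices to identify the initial data. The positions converge by Lemma 3.1(iii). If $\mu=0$, the initial velocities do not contribute, since $\mu_N\dot X_k(0)\to0$ in $L^2$.

If $\mu>0$, the conditional variance of the centred Gaussian variable $N^{-1/2}\sum f_i\cdot v_i$ lies between
$$N^{-1}\Big(2\sum f_i\cdot Y_i-M(Y)\Big)\qquad\text{and}\qquad N^{-1}\sum|f_i|^2.$$
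Now $A$ is bounded and $\nu^2\le AL^3$. With the field of Step 1, both bounds tend to $\int|f|^2$ in $L^1$. The velocities thus converge to a white noise independent of the positions.

Finally, $N^{-1/2}(q_N-q_1)=\sum_k(c_k(N)-c_k(1))X_k$. The sine vectors in (4.5) are orthonormal, so by Lemma 3.1(i) the tail $k>k_0$ has mean square at most $C/k_0$. The rescaled end-to-end vector therefore has a Gaussian limit, with correlation $\sum_{k\text{ odd}}8\,\mathcal C_k(t)/(\pi k)^2$. All its moments are bounded, and the formula follows. ∎

Table 4.1 lists the main cases. Condition (4.1) is automatic in the first two rows and is assumed in the last two.

| Parameters | Order of $T$ | Limit | Holds if and only if |
|---|---|---|---|
| $\gamma>0$ fixed, $\nu=0$ | $N^2$ | Rouse | $\zeta=o(N^3)$ |
| $\gamma,\gamma_z>0$ fixed, $\zeta=\gamma_z\nu^2$ | $N^2$ | Rouse | $\nu=o(N^{3/2})$ |
| $\gamma>0$ fixed | $N^2$ | Rouse | $\nu=o(N^{5/2})$ and $\zeta=o(N^3)$ |
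| $N\gamma$ has a finite limit | $N$ | Wave, possibly damped | $\nu=o(N^{3/2})$ and $\zeta=o(N^2)$ |

*Table 4.1. Penalties that preserve the macroscopic dynamics.*

**Remark 4.3.** Admissible penalties can remove almost all of the gap between bond rotation and macroscopic motion. For $1\le\nu\le N^{3/2}$, Lemma 3.3(i) with $L=\nu^{2/3}$ gives $\mathbb E|\dot u_j|^2\le C\nu^{-4/3}$ for every interior bond. In the last row of the table, take $\nu=\epsilon_NN^{3/2}$ and $\zeta=\epsilon_NN^2$, with $\epsilon_N\to0$ arbitrarily slowly. The macroscopic limit is unchanged, while these bonds turn at root-mean-square speed $O(\epsilon_N^{-2/3})$ per macroscopic time unit.

## 5. The large friction limit

Above the threshold, the torsions control the relaxation of the shape. The limiting autocorrelation differs from the exponential decay of the Rouse model with internal friction.

**Theorem 5.1 (Relaxation above the threshold).** Consider the chain of Definition 2.1 under (V), with rigid bond lengths and angles. Let $\gamma>0$ be fixed, $\zeta/N^3\to\infty$ and $N\nu^2/\zeta^2\to0$. Set $\tau=\zeta/N$. Then, for every $t>0$,
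$$\operatorname{Corr}\big(\ell^2(\tau t),\ell^2(0)\big)\longrightarrow\int_0^1\!\!\int_0^1e^{-\frac23t|x-y|}\,dx\,dy=\frac3t-\frac9{2t^2}\big(1-e^{-2t/3}\big).$$
In particular this applies to IMMP with fixed $\gamma,\gamma_z>0$ and $\nu/N^{3/2}\to\infty$.

*Proof.* Bond and torsion indices range over $[2,N-1)$. For $s\ge0$, put
$$F_s=\frac1N\sum_{i,j}e^{-s|i-j|/N}\,b_i\cdot b_j.$$
Then $F_0-\ell^2/N\to0$ in $L^2$. Also put
$$U_k^-=N^{-1/2}\sum_{i\le k}e^{-s(k-i)/N}b_i,\qquad U_k^+=N^{-1/2}\sum_{j>k}e^{-s(j-k)/N}b_j .$$
By Lemma 3.1(i), these vectors satisfy the hypotheses on $U$ in Lemma 3.1(ii), uniformly for bounded $s$. Counting the indices $k$ between $i$ and $j$ gives
$$\partial_sF_s=-\frac2N\sum_kU_k^-\cdot U_k^+=\mathcal O(1).$$

Take the torsional field with $Y_1=0$ and $y_k=\partial_kF_s$. Then
$$y_k=2U_k^-\cdot(u_k\times U_k^+),\qquad \partial_ky_k=\tfrac23\,U_k^-\cdot(S_k-2I)U_k^+.$$
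Hence $y_k=\mathcal O(1)$ and $Y_i=\mathcal O(N^{3/2})$. Lemma 3.1(ii), applied to $S_k$ and to $V'_{\rm tor}(\phi_k)u_k$, gives
$$N^{-1}\delta Y=-\tfrac23\,\partial_sF_s+\mathcal O(N^{-1/4}).\tag{5.1}$$

Integrate Lemma 2.2 over $[0,\tau t]$. The torsional friction term is exactly $-\zeta\big(F_s(\tau t)-F_s(0)\big)$.

To estimate the other terms, note that $h=M+\tau\Gamma\ge c\tau h_N$. Lemma 3.3(i) gives $\mathbb E|dY_i|_h^2\le CN/\tau$. Since $y_k$ depends only on the torsions and $h\ge\tau\zeta g_1$, we also have $\mathbb E|dy_k|_h^2\le CN/(\tau\zeta)$. By Lemma 2.3,
$$\mathbb EP^2\le C(N^4+N\nu^2),\qquad \mathbb E\Big(\gamma\int\sum Y_i\cdot v_i\Big)^2\le C\zeta N^3,\qquad \mathbb E\Big(\int Q\Big)^2\le C(\zeta N+N\nu^2).$$
All three are $o(\zeta^2)$. Dividing by $\zeta$ and using (5.1), we get
$$F_s(\tau t)=F_s(0)+\frac23\int_0^t\partial_sF_s(\tau t')\,dt'+\text{martingale}+o(1)$$
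in $L^2$, locally uniformly in $(t,s)$.

Let $c_N(t,s)=\operatorname{Cov}(F_s(\tau t),F_0(0))$. The martingale is orthogonal to the initial data, so
$$c_N(t,s)=c_N(0,s)+\frac23\int_0^t\partial_sc_N(t',s)\,dt'+o(1).$$
Both $c_N$ and $\partial_sc_N$ are locally bounded, uniformly in $N$. Every subsequence therefore has a further subsequence converging locally uniformly. Its limit $c$ is a locally Lipschitz solution of $\partial_tc=\frac23\partial_sc$, so $c(t,0)=c(0,2t/3)$.

It remains to compute $c(0,s)$. Put $Z_\omega=N^{-1/2}\sum_je^{\mathrm i\omega j/N}b_j$. Then $F_s$ is the average of $|Z_\omega|^2$ over a Cauchy variable $\omega$ of scale $s$. Lemma 3.1 gives joint Gaussian limits for $Z_\omega$ and $Z_0$, with moment bounds uniform in $\omega$. Thus
$$\operatorname{Cov}(|Z_\omega|^2,|Z_0|^2)\longrightarrow6\sigma^4\Big|\int_0^1e^{\mathrm i\omega x}dx\Big|^2 .$$
Dominated convergence yields $c(0,s)=6\sigma^4\iint e^{-s|x-y|}dx\,dy$. Dividing by $c(0,0)=6\sigma^4$ completes the proof. ∎

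## Appendix A. Non-degeneracy of the torsional Gram matrix

**Lemma A.1 (Negative moments).** The bound (3.3) holds, uniformly over the laws allowed by (V).

*Proof.* Let $J=[j_0,j_1)$ have length $r$. To $(\alpha,\beta)\in\mathbb R^6$ associate the rigid velocity field
$$\psi(x)=\alpha+r^{-1/2}(q_{j_1}-x)\times\beta,$$
whose angular velocity is $r^{-1/2}\beta$. Then $z_j\cdot(\alpha,\beta)=u_j\cdot\psi(q_j)$, so
$$\sum_{j\in J}\big(u_j\cdot\psi(q_j)\big)^2=r\,(\alpha,\beta)^T\mathcal G_J\,(\alpha,\beta).\tag{A.1}$$
The eigenvalue $\lambda_J$ is invariant under rotations, so it depends only on the internal coordinates indexed by $J$. Disjoint segments therefore have independent eigenvalues.

*Step 1: typical segments.* By Lemma 3.1(ii), replacing $u_ju_j^T$ by $I/3$ in (A.1) changes $\mathcal G_J$ by $\mathcal O(r^{-1/4})$. By the invariance principle, the quadratic form of $\mathcal G_J$ converges in law to
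$$\frac13\int_0^1|\alpha+\sigma W(x)\times\beta|^2\,dx,$$
where $W$ is a standard Brownian motion in $\mathbb R^3$. This form is almost surely positive definite. By compactness of the set of laws, there are $c>0$ and $r_0\ge11$ such that
$$\mathbb P(\lambda_J<c)\le\tfrac12\qquad\text{for }|J|\ge r_0.\tag{A.2}$$

*Step 2: small values at fixed length.* The vector $z_j$ represents the infinitesimal rotation about the line of bond $j$. We claim that, for any lengths and angles, the torsions can be chosen so that eleven consecutive such rotations span all infinitesimal rigid motions.

Let $E$ be the span of the rotations up to bond $j$. It does not depend on $\phi_j$ or $\phi_{j+1}$. Suppose it contains the next two rotations for all values of these torsions.

As $\phi_{j+1}$ varies, those two rotations span all rotations about the point $q_{j+2}$. As $\phi_j$ varies, that point describes a circle of positive radius. Rotations about three non-collinear points span all rigid motions, so $\dim E=6$. Consequently, while $\dim E<6$, two more bonds suffice to increase the dimension. This proves the claim.

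For $|J|=r_0$, the determinant of $\mathcal G_J$ is thus a non-zero trigonometric polynomial of bounded degree in the torsions. By compactness, its maximum is bounded below uniformly in the lengths and angles. Its sublevel set at height $t$ then has measure at most $Ct^{\varkappa}$, for some $\varkappa>0$. This standard estimate follows by factorization in one variable and induction on the number of variables.

The torsion density and the matrix $\mathcal G_J$ are bounded. After decreasing $c$, we get
$$\mathbb P(\lambda_J<ct)\le\tfrac12t^{\varkappa}\qquad\text{for }|J|=r_0,\ 0<t\le1.\tag{A.3}$$

*Step 3: independent subsegments.* Let $J'\subset J$ have length $r'$, and put $\bar D=r^{-1/2}\operatorname{diam}J$. Relative to $J'$, the field $\psi$ has parameters $(\alpha',\beta')$ with $\beta'=(r'/r)^{1/2}\beta$ and $|\alpha|\le|\alpha'|+\bar D|\beta|$. Restricting the sum in (A.1) to $J'$ therefore gives
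$$2(1+\bar D^2)\,\lambda_J\ge\Lambda:=\max_{J'\subset J}(r'/r)^2\lambda_{J'} .$$

Let $k_*=\lfloor r/r_0\rfloor$. For $1\le k\le k_*$, apply (A.2) to $k$ disjoint subsegments of length $\lfloor r/k\rfloor$. Apply (A.3) to $k_*$ disjoint subsegments of length $r_0$. Independence yields
$$\mathbb P\Big(\Lambda<\frac c{4k^2}\Big)\le2^{-k},\qquad \mathbb P\Big(\Lambda<\frac{ct}{4k_*^2}\Big)\le2^{-k_*}t^{\varkappa k_*}\quad(0<t\le1).$$
Once $\varkappa k_*\ge4p$, these bounds give $\mathbb E\Lambda^{-2p}\le C_p$. All moments of $\bar D$ are bounded, so Cauchy–Schwarz proves (3.3). ∎
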